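\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\mathbf w}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Federated Learning with Unknown Delays:\\ One Serverless Algorithm Is Near-Optimal\\ on Every Edge Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning at the network edge faces delays that differ across links, change over time, and cannot be predicted. This work asks how much is lost by not knowing them. For smooth convex losses with heterogeneous data and stochastic gradients, the answer is at most a polylogarithmic factor. An algorithm called {\tt FedClock} is developed that uses no server and no prior knowledge of the topology, the delays, or the device speeds. On every pattern of computation and communication, its worst-case optimality gap is within a polylogarithmic factor of that of the best algorithm designed for that pattern. The optimal gap is also identified. Up to such factors it equals $\beta B^2/R^2$, where $\beta$ is the smoothness constant, $B$ is the scale of the model, and $R$ is the reading of an explicit logical clock that the devices maintain as they train. The lower bound holds for all randomized algorithms.
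\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data that remain spread over edge devices \cite{McMahan}. The devices alternate between local computation and the exchange of updates. In an edge network the exchange is slow, so every device works with outdated information about the others.

Lin, Brinton and Michelusi \cite{LBM} set out to quantify the cost of this delay and to optimize training in its presence. Their algorithm, {\tt FedDelAvg}, mixes the local model with a delayed global model. They bound its optimality gap and tune the mixing weight to the delay, which is constant, known, and common to all devices.

Two questions lie behind that work. What is the smallest gap that \emph{any} algorithm can guarantee under a given pattern of delays? Can it be reached without knowing the pattern? We answer both up to logarithmic factors, for every pattern. Links may be directed and may come and go, devices may change speed or fail, and there need not be a server.

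\subsubsection{Related work}
Earlier results either cover broad classes of delays without optimality on each pattern, or prove optimality for structured patterns.

\noindent\textbf{Algorithms that tolerate delay.}
Convergence under irregular delays or participation is established in \cite{DAve,MIFA,Async} for networks with a server, and in \cite{Hsieh} for online learning without one. Delay-corrected merging of local and global models is analyzed in \cite{Loscar}. These works do not show that their methods match the best algorithm for each individual pattern.

\noindent\textbf{Optimality bounds.}
Matching or nearly matching bounds are known for synchronous rounds \cite{AS,WBSS,Patel}, and for networks in terms of their diameter or spectral gap \cite{Scaman,Kovalev,Kluger}. Scaman et al.\ \cite{Scaman} leave delays, variable speeds and failures open. Tyurin and Richt\'arik obtain optimal time complexities for devices of unequal speed \cite{TR23}, with extensions to link delays \cite{TR24} and time-varying speeds \cite{T25}. With heterogeneous data, their optimization term is governed by the slowest device; see also \cite{T26}. The graph oracle model of Woodworth et al.\ \cite{Graph} describes arbitrary patterns. Its general lower bound concerns a common data distribution and depends only on the depth and size of the pattern. We know of no earlier algorithm that is provably near-optimal on every pattern with heterogeneous data.

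\subsubsection{Outline of contributions}
We define a logical clock that measures delay and gradient noise in one unit, and build {\tt FedClock} on it (Section II). We then prove that the clock determines the minimax gap of every pattern, and that {\tt FedClock} attains this gap, both up to logarithmic factors (Section III). Finally, we evaluate the clock on server-based networks (Section IV).

\section{{\tt FedClock}: Learning on a Logical Clock}
This section presents the network and learning models, the clock, and the algorithm. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Edge Network Model}
There are $N$ devices. An \emph{event} $v$ is one gradient computation by a device $i(v)$. As in \cite{Graph}, a \emph{schedule} is a finite set of events with a strict partial order, where $v'\prec v$ means that the result of $v'$ is available when $v$ starts. The events of each device are totally ordered. The final model $\widehat\w$ is formed at an output node $o$ that follows all events. Servers and relays enter only through $\prec$.

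The query at $v$ may be any function of a shared random seed and of the queries and answers at events $v'\prec v$. In particular, message size is not limited. The schedule does not depend on the seed or on the sampled data. An algorithm is \emph{causal} if its action at $v$ depends on the schedule only through $v$ and the events preceding it. A \emph{clairvoyant} algorithm knows the whole schedule in advance.

\subsection{Machine Learning Model}
Device $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and a weight $\rho_i>0$, with $\sum_i\rho_i=1$. We write $\rho(A)=\sum_{i\in A}\rho_i$. The goal is to minimize $F=\sum_i\rho_iF_i$.

\begin{assumption}\label{a1}
Each $F_i$ is convex and $\beta$-smooth, with $\|\nabla F_i(0)\|\le\beta B$. The global loss has a minimizer $\w^*$ with $\|\w^*\|\le B$.
\end{assumption}

\begin{assumption}\label{a2}
A query $\w$ at event $v$ returns $\nabla F_{i(v)}(\w)+\xi_v$, computed from a fresh independent sample. Given $\w$, the noise satisfies $\E\xi_v=0$ and $\E\|\xi_v\|^2\le\sigma^2$.
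\end{assumption}

The bound on $\nabla F_i(0)$ holds if $F_i$ has a minimizer of norm at most $B$. It also holds for the $L$-Lipschitz losses of \cite{LBM} once $B\ge L/\beta$. No similarity between the losses is assumed, and $\sigma=0$ is allowed. The devices know $\beta,B>0$, $\sigma$, and the weights. We set $\nu=(\sigma/\beta B)^2$.

\subsection{Logical Clock}
Fix a cap $M=2^{J-1}$, where $J\ge2$ is an integer. The cap will enter our bounds only through $J$, so it can be chosen very large.

\begin{definition}\label{def}
Each device has a real-valued \emph{progress}, initially $0$. Let $p_j(v)$ be the progress of device $j$ after its last event preceding $v$, or $0$ if there is none. The \emph{clock} $c(v)$ of an event or output node is the largest integer $r\le M$ such that
\begin{equation}\label{clock}
\rho\{j:p_j(v)\le r-1-h\}\le\frac1{4h^2},\quad h=1,2,\dots
\end{equation}
At an event $v$ of device $i$, let $\ell(v)=c(v)-p_i(v)$. The progress of device $i$ becomes
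\begin{equation}\label{prog}
p^+(v)=p_i(v)+\frac{\ell(v)^2}{\ell(v)+\rho_i\nu c(v)^3},
\end{equation}
with $0/0=0$. The \emph{reading} of the schedule is $R=c(o)\ge1$.
\end{definition}

This is a relative of Lamport's clock \cite{Lamport} that tolerates stragglers. Rule \eqref{clock} lets a group of weight about $1/h^2$ fall $h$ ticks behind, because it holds only that share of the curvature. Rule \eqref{prog} turns noise into delay. With exact gradients a device catches up with the clock in one event, while with noisy gradients it needs many. The clock does not depend on the losses or on the samples.

\subsection{FedClock Algorithm}
Let $\cH=\{1,2,4,\dots,M\}$, so that $|\cH|=J$, and let $K=6J+1$. The algorithm takes one global \emph{step} every $K$ ticks.

\subsubsection{Agreement}
A device \emph{enters round} $r$ at its first event with clock at least $r$. It may enter several rounds at one event. Step $t\ge1$ consists of rounds $(t-1)K+1,\dots,tK$.

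On entering the first of these rounds at event $v$, a device takes the vector $(p_j(v))_j$ as its value. Then come $3J$ phases of two rounds each. Every phase has a leader, drawn independently from $\rho$ using the shared seed. Consider a phase from round $r$ to round $r+2$. A device entering round $r+2$ adopts the leader's round-$r$ value if the leader's entry into round $r$ precedes this event. Otherwise it keeps its value. The value held in round $tK$ is the \emph{decision} $(P_j(t))_j$. This use of random leaders is standard in asynchronous agreement; see \cite{DAG}.

\subsubsection{Local update}
Step $t$ yields a global vector $z(t)$, defined below. For real $s>0$ put $z(s)=z(\lceil s\rceil)$ and $a(s)=\lceil s\rceil$. For $s\le0$ put $a(s)=0$. An event $v$ of device $i$ is responsible for the interval
\[
I_v=\{s>0:\ p_i(v)<K(s+1)\le p^+(v)\}.
\]
We write $\w_i(s)$ and $g_i(s)$ for the query and the answer at the event whose interval contains $s$. If $I_v$ is empty, the event's gradient is not used. Otherwise the query is chosen so that
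\begin{align}
\int_{I_v}\Big[&a(s)\big(\w_i(s)-z(s)\big)\nonumber\\
&+\sum_{h\in\cH}b_h(s)\big(\w_i(s)-\w_i(s-h)\big)\Big]ds=0,\label{local}
\end{align}
where $b_h(s)=a(s-h)^2/(4Jh)$. Solving \eqref{local} expresses the query as a convex combination of global vectors and earlier local models. Thus local and global information are mixed as in \cite{LBM}, but the mixing weights are set by the clock. If $I_v$ meets $(t-1,t]$, then $c(v)>tK$, so the device has already decided step $t$.

\subsubsection{Global update}
Define
\[
G_j(t)=\int_{t-1}^t a(s)g_j(s)\,ds,\qquad S_j(t)=\sum_{t'\le t}G_j(t'),
\]
both zero for $t\le0$. Let $Z$ be the shift $Zf(t)=f(t-1)$, and set
\[
D_h=1-Z^h,\qquad \Lambda_h=D_{4h}^3-D_{2h}^3.
\]
For $t\le M$ we have $D_{4M}^3S_j(t)=S_j(t)$, so
\begin{equation}\label{tele}
S_j(t)=D_2^3S_j(t)+\sum_{h\in\cH}\Lambda_hS_j(t).
\end{equation}
The term $\Lambda_hS_j(t)$ involves $S_j$ only at times up to $t-2h$. We estimate $\sum_j\rho_jS_j(t)$ by keeping the terms of \eqref{tele} that have arrived.

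For $h\in\cH$, split the positive integers into consecutive blocks of length $h$. If $t$ lies in the block starting at $t_0$, the \emph{late set} is
\[
\mathcal L_h(t)=\{j:P_j(t_0)<(t_0-h+1)K\}.
\]
For $j\notin\mathcal L_h(t)$, any device holding this decision knows $S_j$ up to time $t_0-h$. It can therefore compute $\Lambda_hS_j(t)$. We set
\begin{align}
\widehat S(t)&=\sum_{h\in\cH}\ \sum_{j\notin\mathcal L_h(t)}\rho_j\Lambda_hS_j(t),\label{est}\\
z&=-\eta W\widehat S,\quad W=1+\sum_{h\in\cH}\Big(1-\frac1h\sum_{k=1}^hZ^k\Big).\label{global}
\end{align}
Here $\widehat S(t)=0$ for $t\le0$, and $\eta=c_0/(\beta J^5)$ for a small absolute constant $c_0$. The filter $W$ adds one momentum term per time scale, in the spirit of \cite{AggMo}.

Let $T=\lfloor\max_vc(v)/K\rfloor$, the maximum being over events, with $T=0$ if there are none. The output is
\begin{equation}\label{out}
\widehat\w=\frac1{A_T}\sum_{t=1}^Tt\,z(t),\qquad A_T=\frac{T(T+1)}2.
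\end{equation}
If $T=0$, or if two decisions for the same step differ, the output is $0$ instead. The output node can check both conditions. The method is causal and is summarized in Alg.~\ref{alg}.

\begin{algorithm}
\small
\caption{{\tt FedClock}}\label{alg}
\KwIn{$\beta,B,\sigma,(\rho_i),M$}
\For{each event $v$, at device $i(v)$}{
Compute $c(v)$ and $p^+(v)$ by \eqref{clock} and \eqref{prog}\;
Run the agreement rule for each newly entered round\;
Compute $z(t)$ by \eqref{global} for each newly decided step\;
If $I_v\ne\emptyset$, query the solution of \eqref{local}\;
Forward all known information on any available link\;}
\KwOut{$\widehat\w$ from \eqref{out}}
\end{algorithm}

\section{Convergence Analysis of {\tt FedClock}}
We now bound the optimality gap from above for {\tt FedClock}, and from below for all algorithms.

\subsection{Optimality Gap and Its Tightness}

\begin{theorem}\label{main}
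Consider any schedule, and let $R$ be its reading.

(a) Under Assumptions \ref{a1} and \ref{a2}, in any dimension, {\tt FedClock} satisfies
\[
\E F(\widehat\w)-F(\w^*)\le CJ^7\,\frac{\beta B^2}{R^2}.
\]

(b) Suppose $R<M$ and $d$ is large enough. For every randomized clairvoyant algorithm, some problem satisfying Assumptions \ref{a1} and \ref{a2} has
\[
\E F(\widehat\w)-F(\w^*)\ge\frac{1}{C\log^2(2NR)}\,\frac{\beta B^2}{R^2}.
\]
\end{theorem}

Let $\mathrm{OPT}$ be the smallest gap that clairvoyant algorithms can guarantee on the schedule in all dimensions. By Lemma~\ref{lclock}(ii) below, the schedule contains a chain of $R-1$ events. Theorem~\ref{main} therefore gives the following.

\begin{corollary}\label{cor}
On every schedule whose chains have at most $M-2$ events, the gap of {\tt FedClock} is at most $CJ^7\log^2(2NM)\cdot\mathrm{OPT}$.
\end{corollary}

Thus advance knowledge of the network is worth at most a polylogarithmic factor. Up to the same factor, the topology, the delays, the speeds and the noise affect the minimax gap only through the single number $R$.

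Since {\tt FedClock} is causal, the theorem also applies to the part of the schedule that precedes any given event. So every device, at every moment, can form a model that is near-optimal for the information that could have reached it.

\subsection{Proof of Theorem \ref{main}}
Part (a) rests on five lemmas and part (b) on two propositions. All are proved in Appendix A. Let $m_v=\int_{I_v}a(s)\,ds$ be the weight given to the sample at $v$.

\begin{lemma}\label{lclock}
(i) The functions $p_j$ and $c$ are nondecreasing along $\prec$, and $p^+(v)\le c(v)$.

(ii) If $c(v)\ge r\ge2$, the devices whose entry into round $r-1$ precedes $v$ have weight at least $3/4$.

(iii) If $n\ge1$ events of device $j$ precede $v$ and have clock at least $r$, then $p_j(v)\ge r-\rho_j\nu c(v)^3/n$.

(iv) $\sigma^2\sum_v\rho_{i(v)}^2m_v^2\le C\beta^2B^2$.
\end{lemma}

Part (iv) says that the clock keeps the total noise bounded. Part (ii) supplies the majorities that replace a server.

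\begin{lemma}\label{lagree}
With probability at least $1-M^{-2}$, all decisions for each step coincide. In that case $\rho(\mathcal L_h(t))\le4/h^2$ for all $h\in\cH$ and $1\le t\le T$.
\end{lemma}

For the next three lemmas, assume $T\ge1$ and fix leaders for which the decisions coincide. The intervals of each device cover an initial segment of $(0,T]$. We treat the rest of $(0,T]$ as one imaginary event, with a query given by \eqref{local} and an exact gradient. This does not change $z$, since \eqref{est} never reads these gradients. Set $G_j(t)=0$ for $t>T$, and define
\[
G=\sum_j\rho_jG_j,\quad S=\sum_j\rho_jS_j,\quad q=(\widehat S-S)\mathbf 1_{[1,T]}.
\]
For sequences on $\mathbb Z$, let $\|\cdot\|_2$ be the $\ell^2$ norm, and define the seminorm
\[
[f]^2=\sum_{h\in\cH}\frac1h\|D_hf\|_2^2 .
\]
Let $y_j=\nabla F_j(\widehat\w)$. Put $e_j(s)=\nabla F_j(\w_j(s))-y_j$ on $(0,T]$ and $e_j(s)=0$ elsewhere. Finally, let
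\[
\gamma_j(t)=\int_{t-1}^ta(s)e_j(s)\,ds,\qquad\Phi=\sum_j\rho_j[\gamma_j]^2 .
\]

\begin{lemma}\label{lconv}
With $\mathrm{Reg}=\sum_{t=1}^T\ip{G(t)}{z(t)-\w^*}$,
\[
A_T\,\E[F(\widehat\w)-F(\w^*)]\le\E\,\mathrm{Reg}-\frac{\E\Phi}{32J\beta}.
\]
\end{lemma}

This is an online-to-batch conversion of the kind used in \cite{Cutkosky,Joulani}. Summing smoothness inequalities over many lags is familiar from Zames--Falb multipliers \cite{LRP}. Here it yields a negative term that controls the variation of the gradients on all time scales, however irregularly the devices compute.

\begin{lemma}\label{lreg}
We have
\begin{align*}
\mathrm{Reg}&\le\frac{B^2}{2\eta}-\frac\eta4[S]^2+9J^2\eta[q]^2,\\
\|\widehat\w\|^2&\le36J^3\eta^2([S]^2+[q]^2).
\end{align*}
\end{lemma}

As in optimistic learning with delays \cite{Hsieh,Flas}, delay enters only through the prediction error $q$. The next lemma is the central estimate. It charges this error to $\Phi$.

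\begin{lemma}\label{lerr}
$\E[q]^2\le CJ^2\,\E\Phi+CJ^3\beta^2(B^2+\E\|\widehat\w\|^2)$.
\end{lemma}

Here and below, $\E[q]^2$ and $\E[S]^2$ denote expectations of squared seminorms.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Suppose $T\ge1$ and the decisions coincide. All second moments are finite, because the updates are linear and the gradients are Lipschitz. Insert the bound on $\|\widehat\w\|^2$ into Lemma~\ref{lerr}. The resulting coefficient of $\E[S]^2+\E[q]^2$ is $Cc_0^2/J^4$, which is at most $1/(72J^2)$ for small $c_0$. Hence
\[
\E[q]^2\le CJ^2\E\Phi+CJ^3\beta^2B^2+\frac{\E[S]^2}{36J^2}.
\]
In Lemma~\ref{lreg} the terms in $[S]^2$ now cancel, which leaves
\[
\E\,\mathrm{Reg}\le\frac{J^5\beta B^2}{2c_0}+\frac{Cc_0}{J\beta}\E\Phi+Cc_0\beta B^2 .
\]
For small $c_0$, Lemma~\ref{lconv} absorbs the middle term. The gap is then at most $CJ^5\beta B^2/T^2$. Some event has clock at least $R-1$, so $R\le(T+1)K\le2TK$, and the bound follows.

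The output $0$ has gap at most $\beta B^2/2$. It is used when $T=0$, in which case $R\le K$, and otherwise with probability at most $M^{-2}\le R^{-2}$.
\end{proof}

For part (b), we build a loss whose coordinates must be discovered in order. Let $A_1,\dots,A_n$ be nonempty sets of devices, called \emph{links}. The \emph{length} of link $k$ is $\theta_k=\rho(A_k)^{-1/2}$. Given $H>0$, let
\[
\pi_k=\min\{1,\theta_k^3/(\nu H^3)\},
\]
with $\pi_k=1$ if $\nu=0$. Draw independent uniform variables $\zeta_v\in[0,1]$, one for each event.

Define \emph{levels} recursively. Let $\lambda^-(v)=\max_{v'\prec v}\lambda(v')$, where an empty maximum is $0$. Event $v$ \emph{passes} link $k=\lambda^-(v)+1$ if $k\le n$, $i(v)\in A_k$ and $\zeta_v\le\pi_k$. In that case $\lambda(v)=k$, and otherwise $\lambda(v)=\lambda^-(v)$.

\begin{proposition}\label{pword}
Suppose $R<M$. Let $m=\lceil\log_24R\rceil$ and $H=R(4m+4+2\lceil\log_2N\rceil)$. There are links with $\sum_k\theta_k\le H$ such that $\lambda^-(o)<n$ with probability at least $3/4$.
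\end{proposition}

The difficulty is that different events are held back by different stragglers. The proof shows that $\lceil\log_2N\rceil$ short links reduce any set of events to a single event, whose stragglers can then be used.

\begin{proposition}\label{pinst}
Given such links and large enough $d$, every algorithm has expected gap at least $\beta B^2/(128H^2)$ on some problem satisfying Assumptions \ref{a1} and \ref{a2}.
\end{proposition}

The instance adapts the split chain of \cite{AS}, the random rotation of \cite{Graph}, and the rarely informative oracle of \cite{ACD,WBSS} to links of unequal weight. Since $H\le CR\log(2NR)$, the two propositions prove Theorem~\ref{main}(b).

\section{Evaluation on Server-Based Networks}
We evaluate the clock analytically; no numerical experiments are reported. Suppose device $j$ has an event in every half-open time interval of length $\tau_j$. Suppose also that information passes between it and a server within time $\Delta_j$ in either direction. Let
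\[
\Delta_{\rm rms}=\Big(\sum_j\rho_j(\Delta_j+\tau_j)^2\Big)^{1/2}.
\]

\begin{corollary}\label{cstar}
Let $\epsilon\le\beta B^2$, and let $M$ be the first power of two above a sufficiently large constant multiple of $\beta B^2/\epsilon$. Without knowing any $\Delta_j$ or $\tau_j$, {\tt FedClock} reaches gap $\epsilon$ at the server in time
\[
\widetilde O\Big(\Delta_{\rm rms}\sqrt{\frac{\beta B^2}{\epsilon}}+\frac{\sigma^2B^2}{\epsilon^2}\sum_j\rho_j^2\tau_j\Big),
\]
where $\widetilde O$ hides powers of $\log M$.
\end{corollary}

The network of \cite{LBM} has exact gradients, aggregation period $\tau$ and delay $\Delta$. There the time is $\widetilde O((\tau+\Delta)\sqrt{\beta B^2/\epsilon})$. By contrast, the bound for {\tt FedDelAvg} with a fixed learning rate does not tend to zero.

For such equal delays, distributed Nesterov acceleration already attains this order \cite{Scaman}. The gain appears when the delays differ. Take $N$ equally weighted devices with $\tau_j=1$. Let one have delay $\sqrt N$ and the others delay $1$. Then $\Delta_{\rm rms}=O(1)$, whereas a method that waits for all devices pays order $\sqrt N$ per iteration. This does not conflict with the diameter lower bound of \cite{Scaman}, which constrains only the smoothness of the global loss.

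\section{Conclusion}
For smooth convex FL with heterogeneous data and stochastic gradients, a logical clock determines the minimax gap of every schedule up to logarithmic factors. One causal, serverless algorithm attains this gap on all schedules, again up to such factors.

The result has limits. The logarithmic factors are large and have not been optimized, and bandwidth is not constrained. The lower bound is a high-dimensional worst case for each fixed schedule. Faster rates are possible if the losses are known to be similar, or if the schedule is random and independent of the losses. Extending the characterization to these settings is left open.

\appendices
\section{}

\subsection{Proof of Lemma \ref{lclock}}
\begin{proof}
(i) Use induction along $\prec$. If progress has not decreased at any earlier event, then $p_j$ is nondecreasing up to $v$, and by \eqref{clock} so is $c$. The previous progress of device $i(v)$ is at most its previous clock, so $\ell(v)\ge0$. The increment in \eqref{prog} then lies in $[0,\ell(v)]$.

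(ii) By \eqref{clock} with $h=1$, devices of total weight at least $3/4$ have $p_j(v)>r-2\ge0$. By (i), each has an event before $v$ with clock at least $r-1$.

(iii) Let $b=\rho_j\nu c(v)^3$. If $b=0$, progress equals the clock after every event. Otherwise, suppose the progress is $r-x$ with $x>0$ just before one of the $n$ events. At that event $\ell\ge x$, so the increment is at least $x^2/(x+b)$. The new deficit $x'$ therefore satisfies $x'\le0$ or $1/x'\ge1/x+1/b$. After $n$ such events the deficit is at most $b/n$.

(iv) Assume $\sigma>0$ and fix $x\in(0,M]$. Let $v_j$ be the event of device $j$, if any, with $p_j(v_j)<x\le p^+(v_j)$. Then
\[
\ell(v_j)=(c(v_j)-x)+(x-p_j(v_j)).
\]
Fix an integer $h\ge1$ and one of the two summands. Let $A$ be the set of devices for which that summand is at least $h+1$. If $A\neq\emptyset$, let $v$ be minimal in $\{v_j:j\in A\}$.

For $j\in A$, the event $v_j$ does not precede $v$, so $p_j(v)\le p_j(v_j)$. For the first summand, $p_j(v_j)<x\le c(v)-1-h$. For the second, $p_j(v_j)\le x-1-h\le c(v)-1-h$. In both cases \eqref{clock} gives $\rho(A)\le1/(4h^2)$.

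Hence $\rho\{j:\ell(v_j)\ge2h+2\}\le1/(2h^2)$. Since $\ell\le M$, summing over dyadic $h$ gives
\begin{equation}\label{lags}
\sum_j\rho_j\ell(v_j)^2\le CJ .
\end{equation}

Now let $v$ be an event of device $i$, with increment $\delta_v=p^+(v)-p_i(v)$. We have $m_v\le c(v)\delta_v/K$ and $\delta_v\le\ell(v)^2/(\rho_i\nu c(v)^3)$. Therefore
\[
\sigma^2\rho_i^2m_v^2\le\frac{\beta^2B^2}{K^2}\int_{p_i(v)}^{p^+(v)}\frac{\rho_i\ell(v)^2}{\max\{1,x\}}\,dx .
\]
By \eqref{lags}, the sum over $v$ is at most $C\beta^2B^2J^2/K^2$, and $J\le K$.
\end{proof}

\subsection{Proof of Lemma \ref{lagree}}
\begin{proof}
Consider a step that some device decides, and one of its phases, from round $r$ to round $r+2$. Let $A$ be the set of devices that enter round $r+1$. Let $\alpha_i$ be the weight of the devices in $A$ whose entry into round $r+1$ is preceded by the entry of $i$ into round $r$. Lemma~\ref{lclock}(ii) gives
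\[
\rho(A)\ge\tfrac34,\qquad\sum_i\rho_i\alpha_i\ge\tfrac34\rho(A).
\]
Call $i$ \emph{central} if $\alpha_i>1/4$, and let $x$ be the weight of the central devices. Every $\alpha_i$ is at most $\rho(A)$, and the non-central ones are at most $\rho(A)/3$. Thus $x+(1-x)/3\ge3/4$, so $x\ge5/8$.

By Lemma~\ref{lclock}(ii) and transitivity, the entry of a central device into round $r$ precedes every entry into round $r+2$. If the leader is central, all values in round $r+2$ are therefore equal. They remain equal for the rest of the step. Centrality depends only on the schedule, so the step fails with probability at most $2^{-3J}$. There are at most $M$ steps, and $M2^{-3J}\le M^{-2}$.

The decision for step $t_0$ equals $(p_j(v))_j$ for an event with $c(v)\ge(t_0-1)K+1$. For $h\ge4$, a late device has
\[
p_j(v)<c(v)-1-(h-2)K\le c(v)-1-h,
\]
so \eqref{clock} bounds the weight of the late set. For $h\le2$ the claimed bound is trivial.
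\end{proof}

\subsection{Proof of Lemma \ref{lconv}}
\begin{proof}
Fix a device $j$, and drop its index from $\w_j$, $e_j$ and $y_j$. Extend $\w(s)=\widehat\w$ for $s>T$. Define
\[
f(\w)=F_j(\w)-F_j(\widehat\w)-\ip{y}{\w-\widehat\w},\quad\phi(s)=f(\w(s)).
\]
Then $\nabla f(\w(s))=e(s)$, and both $\phi$ and $e$ vanish for $s>T$. A convex $\beta$-smooth function satisfies \cite[Thm.~2.1.5]{Nesterov}
\[
f(x')\ge f(x)+\ip{\nabla f(x)}{x'-x}+\frac{\|\nabla f(x')-\nabla f(x)\|^2}{2\beta}.
\]
This gives $\phi(s)\ge\|e(s)\|^2/(2\beta)$, and also
\begin{align}
D_h\phi(s)+\frac{\|D_he(s)\|^2}{2\beta}&\le\ip{e(s)}{D_h\w(s)},\quad s>h,\label{i1}\\
\phi(s)-f(\w^*)&\le\ip{e(s)}{\w(s)-\w^*}.\label{i2}
\end{align}
Integrate \eqref{i1} against $b_h$ for each $h\in\cH$, integrate \eqref{i2} against $a$ over $(0,T]$, and add.

Since $D_ha(s)=\min\{h,a(s)\}$, the coefficient of $\phi(s)$ on the left is
\[
a(s)-\sum_{h\in\cH}\frac{a(s)^2-a(s-h)^2}{4Jh}\ge\frac{a(s)}2 .
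\]
Since $e$ is constant on each $I_v$, equation \eqref{local} turns the right side into $\int_0^Ta\ip{e}{z-\w^*}$. Moreover, $\int_0^Ta\ip{y}{z-\w^*}=A_T\ip{y}{\widehat\w-\w^*}$ by \eqref{out}. The terms in $y$ cancel, and we obtain
\begin{align}
&A_T\big(F_j(\widehat\w)-F_j(\w^*)\big)+U_j\nonumber\\
&\qquad\le\int_0^Ta(s)\ip{\nabla F_j(\w(s))}{z(s)-\w^*}\,ds,\label{dev}
\end{align}
where
\[
U_j=\frac1{4\beta}\int a\|e\|^2+\frac1{2\beta}\sum_{h\in\cH}\int b_h\|D_he\|^2 .
\]

Next, $D_h(ae)(s)=a(s-h)D_he(s)+\min\{h,a(s)\}e(s)$. Also $\sum_{h\in\cH}\min\{h,a\}^2/h\le4a$. By Jensen's inequality,
\[
[\gamma_j]^2\le8J\sum_{h\in\cH}\int b_h\|D_he\|^2+8\int a\|e\|^2\le32J\beta U_j .
\]
Average \eqref{dev} with weights $\rho_j$. The right side becomes
\[
\mathrm{Reg}-\sum_v\rho_{i(v)}\Big\langle\xi_v,\int_{I_v}a(s)(z(s)-\w^*)\,ds\Big\rangle .
\]
For each real event $v$, the integral is determined by answers that precede $v$. The sum therefore has mean zero.
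\end{proof}

\subsection{Proof of Lemma \ref{lreg}}
\begin{proof}
Let $X$ have finitely supported increments, and let $f$ be supported on at most $M$ consecutive integers. We first show
\begin{equation}\label{dual}
|\ip{D_1X}{f}|\le[X]\,[f].
\end{equation}
The identity $D_h/h-D_{2h}/(2h)=D_h^2/(2h)$ gives
\[
D_1=\frac{D_M}{M}+\sum_{h\in\cH,\,h<M}\frac{D_h^2}{2h}.
\]
We have $|\ip{D_h^2X}{f}|\le\|D_hX\|_2\|D_hf\|_2$. Also $\|f\|_2\le\|D_Mf\|_2$, since $f$ and $Z^Mf$ have disjoint supports. Cauchy--Schwarz over $h$ now gives \eqref{dual}.

The term of index $h$ in $WS(t)$ equals $\sum_{t'\le t}(1-\frac{t-t'}h)_+G(t')$. Its inner product with $G$ is at least
\[
\frac12\sum_{t,t'}\Big(1-\frac{|t-t'|}h\Big)_+\ip{G(t)}{G(t')}=\frac{\|D_hS\|_2^2}{2h}.
\]
Similarly, $\ip GS\ge\frac12\|S(T)\|^2$. Hence
\[
\ip{G}{WS}\ge\tfrac12\|S(T)\|^2+\tfrac12[S]^2 .
\]
The filter $W$ is a combination of shifts whose coefficients have absolute sum at most $3J$. Applying \eqref{dual} to each shift of $q$ gives $|\ip G{Wq}|\le3J[S][q]$. Since $z=-\eta W(S+q)$ on $[1,T]$,
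\[
\mathrm{Reg}\le B\|S(T)\|-\frac\eta2\|S(T)\|^2-\frac\eta2[S]^2+3J\eta[S][q].
\]
Completing two squares proves the first claim.

For the second, let $1\le t\le T$ and let $f$ be a unit vector times $\mathbf 1_{[1,t]}$. Then $[f]^2\le2J$. Applying \eqref{dual} to $X=S+q$ gives $\|\widehat S(t)\|\le\sqrt{2J}([S]+[q])$. Finally, $\|\widehat\w\|\le3J\eta\max_{t\le T}\|\widehat S(t)\|$.
\end{proof}

\subsection{Proof of Lemma \ref{lerr}}
\begin{proof}
For a finitely supported sequence, let $\mathrm{TV}(f)=\sum_t\|D_1f(t)\|$. Restriction to an interval does not increase $\mathrm{TV}$, and $\sup_t\|f(t)\|\le\mathrm{TV}(f)/2$.

\emph{Step 1: a block estimate.} If $f_I$ are the restrictions of $f$ to the blocks $I$ of length $h$, then
\begin{equation}\label{block}
[f]^2\le2J\sum_I\mathrm{TV}(f_I)^2 .
\end{equation}
To see this, note that $D_kf_I$ has $\ell^\infty$ norm at most $\mathrm{TV}(f_I)$ and $\ell^1$ norm at most $k\,\mathrm{TV}(f_I)$. For $k\le h$, at most two of these sequences are nonzero at any point. So $\|D_kf\|_2^2\le2k\sum_I\mathrm{TV}(f_I)^2$. For $k>h$, the same bound follows from $\|D_kf\|_2^2\le4\|f\|_2^2\le h\sum_I\mathrm{TV}(f_I)^2$.

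\emph{Step 2: decomposition.} By \eqref{tele} and \eqref{est}, on $[1,T]$,
\[
-q(t)=\sum_j\rho_jD_2^3S_j(t)+\sum_{h\in\cH}\sum_{j\in\mathcal L_h(t)}\rho_j\Lambda_hS_j(t).
\]
We have $\Lambda_hS_j=\kappa_hD_h^2G_j$, where
\[
\kappa_h=\big((1+Z^{2h})^3-1\big)(1+Z^h)^2\sum_{k=0}^{2h-1}Z^k .
\]
The coefficients of $\kappa_h$ are supported in $[0,10h)$ and have total variation at most $7\cdot4\cdot2=56$. Also $D_2^3S_j=(1+Z)^3D_1^2G_j$. So the first sum has the same form as the others, with $h=1$ and all devices late.

Let $f$ be one of these $J+1$ terms, restricted to $[1,T]$. On a block $I$ its late set is a fixed set $\mathcal L$, with $\rho(\mathcal L)\le4/h^2$. Let $I^+$ consist of the $11h$ integers ending at $\max(I\cap[1,T])$. Then
\begin{equation}\label{tv}
\mathrm{TV}(f_I)\le56\sum_{j\in\mathcal L}\rho_j\sum_{t\in I^+}\|D_h^2G_j(t)\|.
\end{equation}
Each integer lies in at most $12$ of the sets $I^+$. For $t\le T$,
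\[
G_j(t)=\gamma_j(t)+t_+y_j+\sum_{v:\,i(v)=j}\xi_v\int_{I_v\cap(t-1,t]}a(s)\,ds .
\]
Since $q$ is linear in $(G_j)$, we apply \eqref{block} and \eqref{tv} to these three parts separately.

\emph{Step 3: the part $\gamma_j$.} Cauchy--Schwarz in \eqref{tv} gives
\begin{align*}
\sum_I\mathrm{TV}(f_I)^2&\le C\cdot\frac4{h^2}\cdot11h\sum_j\rho_j\|D_h^2\gamma_j\|_2^2\\
&\le\frac Ch\sum_j\rho_j\|D_h\gamma_j\|_2^2 .
\end{align*}
Apply \eqref{block}, and then Cauchy--Schwarz over the $J+1$ terms. This part of $q$ has squared seminorm at most $CJ^2\Phi$.

\emph{Step 4: the part $t_+y_j$.} The sequence $D_h^2t_+$ is nonnegative, is supported in $[0,2h]$, and sums to $h^2$. So \eqref{tv} is at most $224\max_j\|y_j\|$, and it vanishes for all but $C$ blocks. Assumption~\ref{a1} gives $\|y_j\|\le\beta(B+\|\widehat\w\|)$. This part therefore has squared seminorm at most $CJ^3\beta^2(B^2+\|\widehat\w\|^2)$.

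\emph{Step 5: the noise.} This part equals $\sum_v\xi_v\varphi_v$ for deterministic scalar sequences $\varphi_v$. For each of the $J+1$ terms of $\varphi_v$, \eqref{tv} gives $\sum_I\mathrm{TV}(f_I)\le C\rho_{i(v)}m_v$. Hence $[\varphi_v]^2\le CJ^3\rho_{i(v)}^2m_v^2$.

The $\xi_v$ are martingale differences along any linear extension of $\prec$, so they are uncorrelated. The expected squared seminorm is thus at most $\sigma^2\sum_v[\varphi_v]^2$. By Lemma~\ref{lclock}(iv), this is at most $CJ^3\beta^2B^2$. Adding the three parts proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{pword}}
\begin{proof}
Say that a set of events \emph{fails} a sequence of $k$ links if all its events have level less than $k$. This property does not depend on links appended later. If $\lambda(v)\ge k$, then some event $v'\preceq v$ passes link $k$. Each event passes at most one link.

For a node $v$ with $r=c(v)\le R$, we construct a sequence $\mathcal W(v)$ that is likely to be failed by the events $v'\preceq v$. The construction is by recursion on $r$.

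\emph{Step 1: the stragglers of $v$.} Since $r<M$, condition \eqref{clock} is violated for $r+1$. So there is an integer $h\in[1,r]$ such that
\[
A=\{j:p_j(v)\le r-h\}
\]
has length $\theta=\rho(A)^{-1/2}<2h$. Let $r'=r-\lceil h/2\rceil\ge0$. Let $Q$ be the set of events that precede $v$, belong to devices in $A$, and have clock greater than $r'$.

Suppose device $j$ has $n_j\ge1$ events in $Q$. Lemma~\ref{lclock}(iii) gives $r-h\ge r'+1-\rho_j\nu R^3/n_j$, so $n_j\le2\rho_j\nu R^3/h$. Hence $|Q|\le2\nu R^3/(\theta^2h)$. The probability $\pi$ attached to the link $A$ therefore satisfies
\[
|Q|\pi\le4(R/H)^3\le1/2 .
\]
Call this stage \emph{good} if fewer than $m$ events $v'\in Q$ have $\zeta_{v'}\le\pi$. It is good with probability at least $1-2^{-m}\ge1-1/(4R)$.

\emph{Step 2: reduction to one event.} Let $\mathcal D_0$ be the set of events with clock at most $r'$. It is closed downward under $\prec$. If it is empty, let $\mathcal W(v)$ consist of $m+1$ copies of $A$.

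Otherwise let $X_0$ be the set of its maximal events, so that $|X_0|\le N$. While $|X_k|>1$, split $X_k$ into two parts of size at most $\lceil|X_k|/2\rceil$. Write $\mathcal D_k$ for the downward closure of $X_k$. The events of any one device in $\mathcal D_k$ form a chain, so they all lie in the downward closure of one of the two parts.

We can therefore choose one part as $X_{k+1}$, together with a set $B_k$ of devices, such that $\rho(B_k)\ge1/2$ and all events of $B_k$ in $\mathcal D_k$ lie in $\mathcal D_{k+1}$. After $l\le\lceil\log_2N\rceil$ splits we reach $X_l=\{\tilde v\}$, with $c(\tilde v)\le r'$. Define
\[
\mathcal W(v)=\big(\mathcal W(\tilde v),B_{l-1},\dots,B_0,\underbrace{A,\dots,A}_{m+1}\big).
\]

\emph{Step 3: correctness.} Suppose all stages are good. By induction, $\mathcal D_l$ fails $\mathcal W(\tilde v)$. If $\mathcal D_{k+1}$ fails a sequence, then $\mathcal D_k$ fails that sequence followed by $B_k$. Indeed, an event of $\mathcal D_k$ passing the new link would lie in $\mathcal D_{k+1}$.

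It follows that no event of $\mathcal D_0$ passes any of the final copies of $A$. This is also true when $\mathcal D_0$ is empty. Suppose some $v'\preceq v$ reached the end of $\mathcal W(v)$. Then $m+1$ distinct events, each equal to or preceding $v$, would pass these copies. At least $m$ of them differ from $v$ and so lie in $Q$. This contradicts goodness.

\emph{Step 4: total length.} Take the sequence $\mathcal W(o)$. The numbers $\lceil h/2\rceil$ of its stages sum to at most $R$. So there are at most $R$ stages, and all are good with probability at least $3/4$. Each stage adds length at most $2h(m+1)+\sqrt2\lceil\log_2N\rceil$. The total is at most $H$.
\end{proof}

\subsection{Proof of Proposition \ref{pinst}}
\begin{proof}
\emph{Step 1: the losses.} Let $u_1,\dots,u_n\in\mathbb R^d$ be a uniformly random orthonormal system. Put $\theta_{n+1}=0$ and $\epsilon_0=\beta B^2/(16H^2)$. Define $\omega_0=1$ and, for $1\le k\le n$,
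\[
\omega_k(\w)=\frac{2\sqrt H\,\ip{u_k}{\w}}{B\sqrt{\theta_k+\theta_{k+1}}},\qquad s_k=\omega_k-\omega_{k-1}.
\]
Let $\psi(x)$ equal $0$ for $x\le0$, $x^2/2$ on $[0,1]$, and $x-1/2$ for $x\ge1$. Let $\chi(\w)=\sqrt{1+\|\w\|^2}$. For a small $\mu>0$, set
\begin{align*}
\Psi_k&=\frac{\theta_k}H\,\psi\Big(\frac{H(|s_k|-\mu\chi)}{\theta_k}\Big),\\
F_i&=\epsilon_0\sum_{k:\,i\in A_k}\theta_k^2\,(\Psi_k+2\mu\chi).
\end{align*}
Since $\rho(A_k)\theta_k^2=1$, we have $F=\epsilon_0\sum_k(\Psi_k+2\mu\chi)$. The first two derivatives of $\chi$ are bounded by $1$, so $\mu$ can be chosen below independently of $d$.

The expression $\Psi_k+2\mu\chi$ is jointly convex in $(s_k,\chi)$ and nondecreasing in $\chi$. Hence $F_i$ is convex. It is continuously differentiable, because $\Psi_k$ vanishes near $s_k=0$. Its second derivative in a unit direction $x$ is at most
\[
\epsilon_0H\sum_k\theta_k\ip{\nabla s_k}{x}^2+O(\mu)\le\frac{8\epsilon_0H^2}{B^2}+O(\mu),
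\]
which is at most $\beta$ for small $\mu$. Since $\|\nabla s_k\|^2\le8H/(\theta_kB^2)$, for small $\mu$ we also have
\begin{equation}\label{grad}
\|\epsilon_0\theta_k^2\nabla\Psi_k\|^2\le\beta^2B^2\theta_k^3/H^3 .
\end{equation}
Only $\Psi_1$ contributes to the gradient at $0$, so $\|\nabla F_i(0)\|\le\beta B$.

Let $\w^\circ$ be the point in the span of the $u_k$ at which every $\omega_k$ equals $1$. Then $\|\w^\circ\|^2\le B^2/2$ and $F(\w^\circ)=O(\mu)$. Projection onto the span does not increase $F$. Moreover, $F$ dominates its version with $\mu=0$, which on the span is coercive and vanishes only at $\w^\circ$. So for small $\mu$, $F$ has a minimizer of norm at most $B$, and $\min F\le\epsilon_0/4$. Thus Assumption~\ref{a1} holds.

Since $\psi(x)\ge x-1/2$ and $\sum_k\theta_k\le H$, we have $F\ge\epsilon_0(|1-\omega_n|-1/2+\mu\chi)$. Therefore
\begin{equation}\label{gap}
|\omega_n(\w)|\le\mu\chi(\w)/2\ \Longrightarrow\ F(\w)-\min F\ge\epsilon_0/4 .
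\end{equation}

\emph{Step 2: the oracle.} Let $k(\w)$ be the largest $k\ge1$ with $|\omega_k(\w)|>\mu\chi(\w)/2$, or $0$ if there is none. Then $\nabla\Psi_k(\w)=0$ for $k\ge k(\w)+2$.

At event $v$, the oracle returns $\nabla F_{i(v)}(\w)$ with these vanishing terms omitted. It also multiplies the term $\nabla\Psi_k$ of index $k=k(\w)+1$, if present, by $\mathbf 1\{\zeta_v\le\pi_k\}/\pi_k$. The answer is unbiased. By \eqref{grad} and the definition of $\pi_k$, its variance is at most $\sigma^2$. Thus Assumption~\ref{a2} holds.

\emph{Step 3: hidden directions.} Condition on the algorithm's seed and on all $\zeta_v$, which fixes the levels. Consider an ideal run in which the oracle at $v$ computes $k(\w)$ using only the indices up to $\lambda^-(v)$. Write $\w_v$ for the query at $v$ in this run, and $\w_o$ for the output.

By induction along $\prec$, the point $\w_v$ depends only on $u_1,\dots,u_{\lambda^-(v)}$, and the answer at $v$ depends only on $u_1,\dots,u_{\lambda(v)}$. Given $u_1,\dots,u_{\lambda^-(v)}$, each later $u_k$ is a uniform unit vector in their orthogonal complement. Hence
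\[
\E\frac{\ip{u_k}{\w_v}^2}{\chi(\w_v)^2}\le\frac1{d-n},\qquad k>\lambda^-(v).
\]
Apply Markov's inequality and a union bound. For large $d$, with probability at least $3/4$, we have $|\omega_k(\w_v)|\le\mu\chi(\w_v)/2$ for all nodes $v$ and all $k>\lambda^-(v)$. In that case the true run coincides with the ideal run, again by induction along $\prec$.

With probability at least $1/2$, this holds together with $\lambda^-(o)<n$. Then \eqref{gap} applies to the output. The expected gap is thus at least $\epsilon_0/8=\beta B^2/(128H^2)$ on average over $(u_k)$, and hence for some fixed choice of $(u_k)$.
\end{proof}

\subsection{Proof of Corollary \ref{cstar}}
\begin{proof}
Regard the server at each time as an output node. Fix $R\le M$ and let
\[
\Theta=32\Delta_{\rm rms}+64\nu R^3\sum_j\rho_j^2\tau_j .
\]
We show by induction that the server's clock at time $r\Theta$ is at least $r$, for $1\le r\le R$. The case $r=1$ is trivial. We may assume that this clock is at most $R$, and we need only check \eqref{clock} for $h\le r-1$.Let $k=\lceil h/2\rceil$. The events of device $j$ between times $(r-k)\Theta+\Delta_j$ and $r\Theta-\Delta_j$ have clock at least $r-k$, and are known to the server at time $r\Theta$. If $\Delta_j+\tau_j\le k\Theta/4$, there are at least $k\Theta/(2\tau_j)$ of them. If also $2\rho_j\nu R^3\tau_j<k^2\Theta$, Lemma~\ref{lclock}(iii) gives
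\[
p_j>r-2k\ge r-1-h .
\]
By Markov's inequality, the devices violating either condition have weight at most
\[
\frac1{64k^2}+\frac1{32k^2}\le\frac1{4h^2}.
\]
This completes the induction.

Finally, take $R=\lceil(CJ^7\beta B^2/\epsilon)^{1/2}\rceil$, which is at most $M$. Theorem~\ref{main}(a) gives gap at most $\epsilon$ at time $R\Theta$, and this time has the stated order.
\end{proof}

\end{document}
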